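# Worst-case optimal near-perfect classification of functional data by partial least squares

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how quickly near-perfect classification of functional data can be achieved when the populations are assumed only to have finite second moments. Let $\theta_j$ be the covariance eigenvalues and $\mu_j$ the corresponding coefficients of the mean difference. Let $k_n$ be the least $k$ for which $k\sum_j\mu_j^2/\max(\theta_j,\theta_k)\ge n$. Given $n$ training curves from each of two equally likely populations, with $n$ large, every classifier has error at least a constant multiple of $\min(1,k_n/n)$ for some populations with these $\theta_j$ and $\mu_j$. Under a tail condition on the eigenvalues, which covers polynomial and exponential decay, the partial least squares centroid classifier attains this order for all such populations. Its number of components is chosen on held-out data, and neither eigenvalue spacings nor logarithmic factors enter. In contrast, classifiers based on within-group principal components can converge arbitrarily slowly. The upper bound rests on a sharp deterministic comparison of partial least squares with ridge regression, and on a distribution-free inequality for sample covariances. These also give an oracle inequality for partial least squares regression with a bounded response.

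**Keywords:** Centroid classifier, conjugate gradients, cross-validation, effective dimension, minimax rate, principal components, ridge regression.

## 1 Introduction

We study how close to perfect a classifier of functional data can be made with a finite training sample, and which method gets there. Delaigle and Hall (2012a) showed that two populations of curves can be separated by linear rules, with arbitrarily small error, whenever

$$\sum_{j\ge1}\theta_j^{-1}\mu_j^2=\infty. \tag{1.1}$$

Here the $\theta_j$ are the eigenvalues of the covariance, and the $\mu_j$ are the coefficients of the mean difference in its eigenbasis. This result uses only two moments.

The accompanying theory is less general. It gives no rate in terms of sample size, and it proves optimality of linear rules only for Gaussian data and infinite training samples. Cross-validation is justified for principal components, over a range limited by eigenvalue spacings. Partial least squares (PLS), which did best in their simulations, is left without a guarantee.

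We address these points at the level of generality of (1.1). The answer is governed by the integer

$$k_n=\min\Big\{k\ge1:\ k\sum_{j\ge1}\frac{\mu_j^2}{\max(\theta_j,\theta_k)}\ge n\Big\}, \tag{1.2}$$

where $n$ is the size of each of the two training samples. Fix the $\theta_j$ and $\mu_j$, and suppose that $\sum_{j>k}\theta_j=O(k\theta_k)$. We show that the best error that can be guaranteed, over all populations with these eigenvalues and coefficients, has exact order $\min(1,k_n/n)$ as $n\to\infty$. The lower bound applies to all classifiers, including nonlinear ones that know both sequences. The upper bound is attained by the PLS centroid classifier, which knows neither. Thus linear methods remain optimal, in the minimax sense and up to a constant, without Gaussianity and without infinite training samples.

Two difficulties arise. First, PLS depends nonlinearly on the responses. We show that for every dataset and every ridge penalty, some PLS iterate lies close to the ridge estimator, with best possible constants. Second, with only two moments, a sample covariance need not resemble the true covariance in the directions that matter. We show that it nevertheless controls all but a small fraction of future curves, simultaneously in every direction.

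Work following Delaigle and Hall (2012a) includes that of Berrendero et al. (2018), who related (1.1) to singularity of Gaussian measures, and Kraus and Stefanucci (2019), who proved consistency of a conjugate gradient classifier under conditions on its Krylov matrices. Wakayama and Imaizumi (2021) gave an exponential bound for a kernel classifier. It concerns bounded data under an entropy condition, and its exponent depends on the distribution. Minimax rates in other classification models were obtained by Meister (2016), Gadat et al. (2020) and Buna et al. (2026). Lanckriet et al. (2002) studied worst-case classification when the moments are known.

For PLS and related regression methods, see Delaigle and Hall (2012b), Blanchard and Krämer (2016) and Babii et al. (2024). Their results use boundedness or higher moments, together with further regularity conditions. Hucker et al. (2025) compared the prediction errors of conjugate gradients, gradient flow and ridge regression. Kim et al. (2026) compared principal component regression with monotone spectral filters, a class that does not contain PLS, at bounded signal-to-noise ratio. We know of no earlier matching upper and lower bounds under (1.1) and second moments alone.

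## 2 Model, theory and methodology

### 2.1 Model

Curves are elements of $L_2(\mathcal I)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We observe $n\ge4$ independent curves from each of two populations $\Pi_0$ and $\Pi_1$. Write $E_k$ for expectation under $\Pi_k$, and assume that

$$E_0\|X\|^2+E_1\|X\|^2<\infty,\qquad \mu=E_1X-E_0X\ne0. \tag{2.1}$$

The covariance operators $K_0$ and $K_1$ may differ. Their average $K$ is assumed strictly positive definite, with eigenvalues $\theta_1\ge\theta_2\ge\dots>0$ and orthonormal eigenfunctions $\phi_j$. We put $\mu_j=\langle\mu,\phi_j\rangle$.

A new curve comes from either population with probability $\frac12$. The error $\mathrm{err}(\mathcal C)$ of a classifier $\mathcal C$ is its probability of misclassifying that curve, averaged over the training data.

For $\lambda>0$ and a positive trace-class operator $\Gamma$, define

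$$S(\lambda)=\sum_{j\ge1}\frac{\mu_j^2}{\theta_j+\lambda},\qquad d_\Gamma(\lambda)=\mathrm{tr}\{\Gamma(\Gamma+\lambda)^{-1}\}.$$

The first quantity measures separation at resolution $\lambda$, and the second is the effective dimension. The sum in (1.2) is

$$S_k=\sum_{j\le k}\frac{\mu_j^2}{\theta_j}+\frac1{\theta_k}\sum_{j>k}\mu_j^2,\qquad\text{and}\qquad \tfrac12S_k\le S(\theta_k)\le S_k. \tag{2.2}$$

Each $S_k$ is finite, so $k_n\to\infty$.

### 2.2 The PLS centroid classifier

For any finite set of pairs $(X_i,Y_i)$, let $T$ be the empirical covariance operator of the $X_i$, and let $b$ be the average of $(Y_i-\bar Y)(X_i-\bar X)$. Let $R(\beta)$ be the average of $\{Y_i-\bar Y-\langle\beta,X_i-\bar X\rangle\}^2$. In all three, the divisor is the number of pairs. Thus

$$R(\beta)=R(0)-2\langle b,\beta\rangle+\langle\beta,T\beta\rangle.$$

The PLS slope with $r$ components, $\hat\beta_r$, minimises $R$ over

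$$\mathcal K_r=\mathrm{span}(b,Tb,\dots,T^{r-1}b);$$

see Helland (1988). It is unique, because $b$ lies in the range of $T$. We set $\hat\beta_0=0$ and

$$\hat f_r(x)=\bar Y+\langle\hat\beta_r,x-\bar X\rangle.$$

For classification, compute these quantities from $N=\lfloor n/2\rfloor$ curves from each population, with $Y_i\in\{0,1\}$ the label. Let $\mathcal C_r$ assign $x$ to $\Pi_1$ if $\hat f_r(x)>\frac12$, and to $\Pi_0$ otherwise. Here $b$ is one quarter of the difference of the sample means, and $\langle\hat\beta_r,b\rangle>0$ whenever $\hat\beta_r\ne0$. Therefore $\mathcal C_r$ is the centroid classifier of Delaigle and Hall (2012a), with projection $\hat\beta_r$.

Let $W_r$ be the number of mistakes made by $\mathcal C_r$ on the remaining training curves. We take

$$\hat r=\mathop{\rm argmin}_{0\le r\le n-1}(W_r+r),\qquad \mathcal C_{\rm PLS}=\mathcal C_{\hat r}, \tag{2.3}$$

choosing the smallest minimiser. The search covers the whole PLS path. The classifier is not refitted after $\hat r$ has been chosen.

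### 2.3 Error rates

Our first result requires no condition on the decay or spacing of the eigenvalues. All theorems are proved in the appendix.

**Theorem 2.1.** *In the model of section 2.1, for every $n\ge4$,*

$$\mathrm{err}(\mathcal C_{\rm PLS})\le650\,\inf_{\lambda>0}\Big\{\frac1{S(\lambda)}+\frac{1+d_K(\lambda)}n\Big\}. \tag{2.4}$$

*If the penalty $r$ is omitted from (2.3), the same bound holds with $2n^{-1}\log n$ added.*

To state the converse, fix $\mu$ and $K$. Let $\mathcal P(\mu,K)$ consist of all pairs of populations that are the laws of $\varepsilon$ and $\mu+\varepsilon$, where $\varepsilon$ has mean zero and covariance $UKU^*$ for some orthogonal operator $U$ with $U\mu=\mu$. All members of this class have the same mean functions, eigenvalues $\theta_j$ and coefficients $\mu_j$. The eigenfunctions and the remaining features of the law of $\varepsilon$ are unknown.

**Theorem 2.2.** *Let $\mu\ne0$, and let $K$ be strictly positive definite and of trace class. There is an $n_0=n_0(\mu,K)$ such that, for $n\ge n_0$, every classifier $\mathcal C$ satisfies*

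$$\sup_{\mathcal P(\mu,K)}\mathrm{err}(\mathcal C)\ge\frac1{64}\min\Big(1,\frac{k_n}n\Big).$$

*The classifier may be nonlinear or randomised, and may depend on $\mu$, $(\theta_j)$ and $(\mu_j)$.*

The two bounds match if, for some finite $\kappa$,

$$\sum_{j>k}\theta_j\le\kappa\,k\,\theta_k\qquad\text{for all }k\ge1. \tag{2.5}$$

This condition permits ties and arbitrarily small spacings. Take $\lambda=\theta_{k_n}$ in (2.4). Then $1/S(\lambda)\le2k_n/n$ by (2.2), and $d_K(\lambda)\le(1+\kappa)k_n$ by (2.5). This gives our main conclusion.

**Corollary 2.3.** *Under the assumptions of Theorem 2.2 and condition (2.5), for $n\ge\max(4,n_0)$,*

$$\frac1{64}\min\Big(1,\frac{k_n}n\Big)\le\inf_{\mathcal C}\sup_{\mathcal P(\mu,K)}\mathrm{err}(\mathcal C)\le\sup_{\mathcal P(\mu,K)}\mathrm{err}(\mathcal C_{\rm PLS})\le650\,(4+\kappa)\min\Big(1,\frac{k_n}n\Big).$$

The integer $k_n$ balances two sources of error. At resolution $\theta_k$, Chebyshev's inequality allows an error of order $1/S_k$. In addition, with probability of order $k/n$, a new curve can display variation in the first $k$ directions that was absent from the training data.

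*Remark 1.* Even without (2.5), the two theorems show that the minimax error tends to zero if and only if (1.1) holds, and that $\mathcal C_{\rm PLS}$ is then uniformly near-perfect. For sufficiency, let $n\to\infty$ and then $\lambda\to0$ in (2.4). For necessity, note that $k_n/n\ge(\sum_j\theta_j^{-1}\mu_j^2)^{-1}$.

*Remark 2.* The sample may be split several times, and the resulting classifiers combined by majority vote. By Markov's inequality this at most doubles the bound (2.4).

## 3 Illustrations

### 3.1 Examples

Condition (2.5) holds in each case below, and the orders follow from (1.2) and (2.2). In the first two rows $a>1$. In the first row $1<c<a+1$ and $s=a-c+1$. In the last row $a>0$ and $c>1$.

| Order of $\theta_j$ | Order of $\mu_j^2$ | Order of $k_n$ | Minimax error |
|---|---|---|---|
| $j^{-a}$ | $j^{-c}$ | $n^{1/(s+1)}$ | $n^{-s/(s+1)}$ |
| $j^{-a}$ | $j^{-a-1}$ | $n/\log n$ | $1/\log n$ |
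| $e^{-aj}$ | $j^{-c}$ | $\log n$ | $n^{-1}\log n$ |

For example, if $K$ is the Brownian covariance on $[0,1]$ and $\mu$ is a nonzero constant, then $a=c=2$ in the first row and the rate is $n^{-1/2}$. Every case in the table satisfies (1.1), so the error could be made arbitrarily small if the eigenfunctions were also known.

### 3.2 Comparison with principal components

The other classifier proposed by Delaigle and Hall (2012a) uses empirical principal components, computed after centring each training sample at its own mean. These components lie in the span of the within-group residuals. For such classifiers, the first two moments guarantee no rate at all.

**Theorem 3.1.** *Let $\mu$ and $K$ be as in Theorem 2.2, and let $\gamma_n\to0$. There is a pair in $\mathcal P(\mu,K)$, not depending on $n$, with covariance $K$ and independent symmetric scores, that has the following property. For infinitely many $n$, every classifier that uses the new curve only through its projection on the span of the within-group residuals has error at least $\gamma_n$.*

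For the same populations, PLS obeys (2.4). The reason for the difference is that a direction in which the training curves show no within-group variation may separate the groups very well. Within-group principal components discard that direction, whereas PLS can reach it through the difference of the sample means.

*Remark 3.* The defect is removed by using the principal components of $T$, which includes the variation between groups. Consider regression on the eigenfunctions of $T$ whose eigenvalues exceed $\lambda$. There are at most $2d_T(\lambda)$ of them. Comparing terms in the eigenbasis shows that the resulting value of $R(\beta)+\lambda\|\beta\|^2$ is at most twice the minimum. These are the only properties of the path used in proving Theorem 2.1, so that theorem also holds for this variant.

## 4 Further theoretical properties

The results of this section hold in any separable Hilbert space. The first two are the tools behind Theorem 2.1.

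### 4.1 PLS follows the ridge path

Let $\tilde\beta_\lambda=(T+\lambda)^{-1}b$ be the ridge estimator, which minimises $F_\lambda(\beta)=R(\beta)+\lambda\|\beta\|^2$.

**Theorem 4.1.** *For every dataset and every $\lambda>0$, there is an integer $r$, with $0\le r\le2d_T(\lambda)$, such that*

$$\big\langle\hat\beta_r-\tilde\beta_\lambda,\,T(\hat\beta_r-\tilde\beta_\lambda)\big\rangle\le\lambda\|\tilde\beta_\lambda\|^2,\qquad\|\hat\beta_r-\tilde\beta_\lambda\|\le\|\tilde\beta_\lambda\|. \tag{4.1}$$

*Consequently,*

$$F_\lambda(\hat\beta_r)\le F_\lambda(\tilde\beta_\lambda)+2\lambda\|\tilde\beta_\lambda\|^2\le3\min_\beta F_\lambda(\beta). \tag{4.2}$$

The constants in (4.1) cannot be improved. In one dimension, with $T=\lambda$, both inequalities are equalities for every $r$.

The closest results we know are those of Yuan (2000), on truncated conjugate gradients in trust-region problems, and Hucker et al. (2025). Both allow interpolation between successive iterates. Theorem 4.1 concerns the ordinary iterates and has no constants depending on the spectrum. Its proof uses the classical representation of a Jacobi matrix as a string of point masses (Kac and Krein, 1974).

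### 4.2 What a sample covariance controls

**Theorem 4.2.** *Let $X_1,\dots,X_N$, with $N\ge2$, be independent with a common law $P$ that has finite second moment and covariance $\Gamma$. For each $\lambda>0$ there is a function $Z\ge0$ of the sample, with*

$$EZ\le32\,\{1+d_\Gamma(\lambda)\}/N,$$

*such that, simultaneously for all affine functions $f(x)=a+\langle\beta,x\rangle$,*

$$\int\min(1,f^2)\,dP\le\frac6N\sum_{i=1}^Nf(X_i)^2+3\lambda\|\beta\|^2+Z. \tag{4.3}$$

Forster and Warmuth (2002) and Mourtada et al. (2021) used exchangeability of leverages to obtain distribution-free bounds, without logarithmic factors, for particular least squares predictors. Since (4.3) is uniform in $f$, it applies to PLS as well. We combine their idea with a sequential argument inspired by Batson et al. (2012) and Srivastava and Vershynin (2013).

### 4.3 Regression

Let $(X_i,Y_i)$, for $1\le i\le n$ and $n\ge4$, be independent copies of $(X,Y)$. Put $g(x)=E(Y\mid X=x)$. Compute $\hat f_r$ from the first $N=\lfloor n/2\rfloor$ pairs, and let $\hat g_r$ be $\hat f_r$ truncated to $[0,1]$. Choose $\hat r\le n-1$ to minimise $r$ plus the residual sum of squares of $\hat g_r$ on the remaining pairs.

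**Theorem 4.3.** *Suppose that $0\le Y\le1$ and $E\|X\|^2<\infty$, and let $\Gamma$ be the covariance of $X$. There is a universal constant $C$ such that, for every $\lambda>0$ and every affine function $f$ with slope $\beta$,*

$$E\{\hat g_{\hat r}(X)-g(X)\}^2\le C\Big[E\{f(X)-g(X)\}^2+\lambda\|\beta\|^2+\frac{1+d_\Gamma(\lambda)}n\Big].$$

Suppose, for example, that $d_\Gamma(\lambda)=O(\lambda^{-p})$ and that the infimum over $f$ of the first two terms is $O(\lambda^q)$, where $0<p,q\le1$. The rate is then $n^{-q/(p+q)}$. This applies also to kernel PLS. It needs no bound on the kernel or its eigenfunctions, and no additional unlabelled data when $q<1$.

## 5 Conclusion

Condition (1.1) says when near-perfect classification can be guaranteed from two moments. Under the tail condition (2.5), the ratio $k_n/n$ says how quickly. PLS with a held-out choice of dimension attains this rate, and no classifier improves on it by more than a constant factor in the worst case.

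Three limitations remain. The lower bound uses heavy-tailed laws that vary with $n$, and does not preclude much smaller errors for a particular law, such as a Gaussian one. Without (2.5), both bounds hold but need not match. Finally, our guarantees do not cover refitting on the full sample after the number of components has been selected.

## A Appendix: Theoretical details

We write $v\otimes v$ for the operator $u\mapsto\langle u,v\rangle v$, and $\preceq$ for the order of quadratic forms. We use the standard facts that $\Gamma\mapsto d_\Gamma(\lambda)$ is increasing and concave, and that it increases by at most 1 when a positive operator of rank one is added.

### A.1 Proofs of the two inequalities

**Proof of Theorem 4.1.** If $b=0$, take $r=0$. Otherwise, since (4.1) is homogeneous in $b$, we may assume that $\|b\|=1$ when proving it.

*Step 1: coordinates.* Let $M$ be the dimension at which the spaces $\mathcal K_r$ stop growing. The space $\mathcal K_M$ is invariant under $T$ and contains $\tilde\beta_\lambda$, and $T$ is positive definite on it.

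Choose orthonormal vectors $e_1=b,e_2,\dots,e_M$ whose first $r$ members span $\mathcal K_r$ for each $r$. In this basis $T$ is tridiagonal, with nonzero entries next to the diagonal. Choose the signs of $e_2,\dots,e_M$ to make those entries negative. The Cholesky factorisation is then $T=B^{\sf T}B$, where $B$ is upper bidiagonal, with $B_{jj}=\alpha_j>0$ and $B_{j,j+1}=-\rho_j<0$.

Put $w_1=1$, $w_{j+1}=\alpha_jw_j/\rho_j$ and $c_j=\alpha_j^2w_j^2$. If $\beta=\sum_jw_jx_je_j$ and $x_{M+1}=0$, then

$$\langle\beta,T\beta\rangle=\sum_{j=1}^Mc_j(x_j-x_{j+1})^2,\qquad\|\beta\|^2=\sum_{j=1}^Mw_j^2x_j^2,\qquad\langle b,\beta\rangle=x_1.$$

*Step 2: the two estimators.* From now on, let $x_j$ denote the coordinates of $\tilde\beta_\lambda$. Put $J_0=1$ and $J_j=c_j(x_j-x_{j+1})$. The ridge equations are

$$J_{j-1}-J_j=\lambda w_j^2x_j,\qquad1\le j\le M. \tag{A.1}$$

Solving backwards from $j=M$ shows that all the $x_j$ and $J_j$ are positive multiples of $x_M$. Since $J_0=1$, they are all positive, and $1>J_1>\dots>J_M>0$. Also $x_j=\sum_{i\ge j}J_i/c_i$.

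The coordinates $y_j$ of $\hat\beta_r$ vanish for $j>r$ and minimise

$$\sum_{j\le r}\{c_j(y_j-y_{j+1})^2-2(y_j-y_{j+1})\}.$$

Hence $c_j(y_j-y_{j+1})=I(j\le r)$.

*Step 3: rounding.* Let $r$ be the number of indices $j\ge1$ with $J_j\ge\frac12$. Then $D_j=I(j\le r)-J_j$ satisfies $|D_j|=\min(J_j,1-J_j)$. Therefore

$$|y_j-x_j|=\Big|\sum_{i\ge j}D_i/c_i\Big|\le x_j,$$

which proves the second inequality in (4.1). The first follows from (A.1) and summation by parts:

$$\sum_j\frac{D_j^2}{c_j}\le\sum_j\frac{J_j(1-J_j)}{c_j}=\lambda\sum_j(x_j-x_{j+1})\sum_{i\le j}w_i^2x_i=\lambda\sum_iw_i^2x_i^2.$$

*Step 4: the number of components.* Put $H=B(B^{\sf T}B+\lambda)^{-1}B^{\sf T}$ and $u_j=c_j^{-1/2}$. Direct calculation gives $B^{\sf T}u=e_1$. Thus $Hu=B\tilde\beta_\lambda$, whose $j$th entry is $J_ju_j$.

The matrix $BB^{\sf T}+\lambda$ is positive definite with nonpositive off-diagonal entries, so its inverse has nonnegative entries. The same is therefore true of $I-H=\lambda(BB^{\sf T}+\lambda)^{-1}$. It follows that

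$$(1-J_j)u_j=\{(I-H)u\}_j\ge(1-H_{jj})u_j.$$

Hence $J_j\le H_{jj}$, and $r/2\le\sum_{j\ge1}J_j\le\mathrm{tr}\,H\le d_T(\lambda)$.

Finally, (4.2) follows from (4.1) and the identity

$$F_\lambda(\beta)=F_\lambda(\tilde\beta_\lambda)+\langle\beta-\tilde\beta_\lambda,(T+\lambda)(\beta-\tilde\beta_\lambda)\rangle.\qquad\square$$

**Proof of Theorem 4.2.** Let $X$ have law $P$ and be independent of the sample. Put $V=(1,X-EX)$, and define $V_i$ likewise. Every affine function can be written as $f(X)=\langle u,V\rangle$, with $u=(u_0,\beta)$. Fix $\delta>0$, and put $\Lambda=\mathrm{diag}(\delta,\lambda I)$ and $m=\lfloor N/2\rfloor$.

*Step 1: leverages.* Define

$$A_0=N\Lambda+\sum_{i\le m}V_i\otimes V_i,\qquad\ell(v)=\langle v,A_0^{-1}v\rangle.$$

By the Sherman–Morrison formula, $\ell(V)/\{1+\ell(V)\}=\langle V,(A_0+V\otimes V)^{-1}V\rangle$. Let $Q=(N\Lambda)^{-1/2}(\sum_{i\le m+1}V_i\otimes V_i)(N\Lambda)^{-1/2}$, so that $EQ\preceq\mathrm{diag}(\delta^{-1},\Gamma/\lambda)$. Exchangeability and concavity give

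$$E\frac{\ell(V)}{1+\ell(V)}=\frac{E\,d_Q(1)}{m+1}\le\frac{2\{1+d_\Gamma(\lambda)\}}N. \tag{A.2}$$

*Step 2: a supermartingale.* Let $V_1',\dots,V_m'$ be further independent copies of $V$. We define $A_1,\dots,A_m$ recursively. Call a vector $v$ *light at time $t$* if

$$\ell(v)\le1\qquad\text{and}\qquad\langle v,A_{t-1}^{-1}v\rangle\le\tfrac18.$$

Let $x_t$ equal $V_{m+t}$ if that vector is light at time $t$, and zero otherwise. Define $y_t$ from $V_t'$ in the same way, and put

$$A_t=A_{t-1}+2\,x_t\otimes x_t-y_t\otimes y_t.$$

Then $A_t\succeq\frac78A_{t-1}$, so every $A_t$ is positive and boundedly invertible.

The operator $A_t$ is the average of the positive invertible operators $A_{t-1}+4x_t\otimes x_t$ and $A_{t-1}-2y_t\otimes y_t$. Operator convexity of the inverse, and the Sherman–Morrison formula, give

$$\langle v,A_t^{-1}v\rangle\le\langle v,A_{t-1}^{-1}v\rangle-\tfrac43\langle v,A_{t-1}^{-1}x_t\rangle^2+\tfrac43\langle v,A_{t-1}^{-1}y_t\rangle^2.$$

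Here we used $2/(1+4/8)=1/(1-2/8)=4/3$. Given the past, $x_t$ and $y_t$ have the same law, so the last two terms have equal conditional means. Hence, for every fixed $v$ and every $t$,

$$E\big(\langle v,A_t^{-1}v\rangle\mid V_1,\dots,V_m\big)\le\ell(v).$$

The vector $V_t'$ is independent of the past. Markov's inequality therefore gives

$$P(V_t'\text{ is not light at time }t)\le P\{\ell(V)>1\}+8E[\ell(V)I\{\ell(V)\le1\}]\le16\,E\frac{\ell(V)}{1+\ell(V)}.$$

Let $\zeta$ be the fraction of the indices $t\le m$ for which $V_t'$ is not light. By (A.2), $E\zeta\le32\{1+d_\Gamma(\lambda)\}/N$.

*Step 3: conclusion.* Positivity of $A_m$ implies that, for all $u$,

$$\sum_{t\le m}\langle u,y_t\rangle^2\le N\langle u,\Lambda u\rangle+2\sum_{i\le N}\langle u,V_i\rangle^2.$$

Since $N/m\le3$, it follows that

$$\frac1m\sum_{t\le m}\min(1,\langle u,V_t'\rangle^2)\le3\langle u,\Lambda u\rangle+\frac6N\sum_{i\le N}\langle u,V_i\rangle^2+\zeta.$$

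Hold the sample and $u$ fixed, and integrate over the $V_t'$. This gives (4.3) with $Z$ replaced by $3\delta u_0^2+Z_\delta$, where $Z_\delta=E(\zeta\mid X_1,\dots,X_N)$ does not depend on $u$. Take $Z=\liminf_{j\to\infty}Z_{1/j}$ and apply Fatou's lemma. $\square$

### A.2 Proofs of the classification results

**Proof of Theorem 2.1.** Fix $\lambda>0$ and write $d=d_K(\lambda)$. Let $e_r$ be the error of $\mathcal C_r$, conditional on the curves used for fitting.

*Step 1: a good iterate exists.* A curve from $\Pi_k$ can be misclassified only if $|\hat f_r(X)-k|\ge\frac12$. This has probability at most $4E_k\min[1,\{\hat f_r(X)-k\}^2]$. Apply Theorem 4.2 to $\hat f_r-k$ in each population, with remainders $Z_0$ and $Z_1$. Averaging over $k$ gives

$$e_r\le24F_\lambda(\hat\beta_r)+2(Z_0+Z_1)\qquad\text{for every }r.$$

By concavity, $d_{K_0}(\lambda)+d_{K_1}(\lambda)\le2d$, so $E(Z_0+Z_1)\le64(1+d)/N$.

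Put $\beta^*=(K+\lambda)^{-1}\mu/S(\lambda)$, so that $\langle\beta^*,\mu\rangle=1$. The quantity $R(\beta^*)$ is at most the empirical mean squared error of the predictor $\langle\beta^*,x-E_0X\rangle$. Hence

$$E\min_\beta F_\lambda(\beta)\le\langle\beta^*,(K+\lambda)\beta^*\rangle=1/S(\lambda).$$

Let $r^*$ be the index constructed in the proof of Theorem 4.1. It is at most the rank of $T$, and so at most $n-1$. Since $ET\preceq K+\frac14\mu\otimes\mu$, we obtain from that theorem

$$Ee_{r^*}\le\frac{72}{S(\lambda)}+\frac{128(1+d)}N,\qquad Er^*\le2(1+d). \tag{A.3}$$

*Step 2: selection.* Condition on the curves used for fitting, and put $N'=n-N$. The count $W_r$ is a sum of independent indicators with total mean $2N'e_r$. Thus

$$E\exp(-W_r)\le\exp\{-2(1-e^{-1})N'e_r\}\le\exp(-N'e_r).$$

Summing over $r$ gives

$$E\exp(N'e_{\hat r}-W_{\hat r}-\hat r)\le\sum_{r\ge0}\exp(-r)<2.$$

By Jensen's inequality and the definition of $\hat r$,

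$$N'Ee_{\hat r}\le1+E(W_{r^*}+r^*)=1+2N'e_{r^*}+r^*.$$

Remove the conditioning, and use (A.3) and $N'\ge N\ge2n/5$. The result is

$$\mathrm{err}(\mathcal C_{\rm PLS})\le\frac{144}{S(\lambda)}+\frac{259(1+d)}N\le650\Big\{\frac1{S(\lambda)}+\frac{1+d}n\Big\}.$$

Without the penalty, the sum over $r$ is at most $n$. The same argument then gives $N'Ee_{\hat r}\le\log n+2N'e_{r^*}$, and the last assertion follows from $N'\ge n/2$. $\square$

**Proof of Theorem 2.2.** We use points not seen in training, as in Ehrenfeucht et al. (1989). Surplus variance is placed on a very rare event, as in Bahadur and Savage (1956). The main task is to do this with exactly the prescribed $\theta_j$ and $\mu_j$.

Put $k=k_n-1$, $L=k-1$, $\lambda=\theta_k$ and $\eta=\lambda S(\lambda)/\|\mu\|^2$. As $n\to\infty$ we have $\lambda\to0$, and so $\eta\to0$ by dominated convergence. Choose $n_0$ so that $k_n\ge4$ and $\eta\le\frac12$ for $n\ge n_0$. By minimality of $k_n$,

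$$S(\lambda)\le S_k<n/k. \tag{A.4}$$

*Step 1: geometry.* Define

$$a=\frac{K(K+\lambda)^{-1}\mu}{2(1-\eta)}=\frac{\mu-\lambda(K+\lambda)^{-1}\mu}{2(1-\eta)},\qquad s=a-\tfrac12\mu.$$

Then $\langle a,\mu\rangle=\frac12\|\mu\|^2$, so $s$ is the component of $a$ orthogonal to $\mu$. Since $2(1-\eta)\ge1$, we have $\|s\|\le\lambda\|(K+\lambda)^{-1}\mu\|$. Therefore

$$\|K^{-1/2}a\|^2+\frac{\|s\|^2}\lambda\le\sum_j\frac{(\theta_j+\lambda)\mu_j^2}{(\theta_j+\lambda)^2}=S(\lambda). \tag{A.5}$$

Choose a subspace of $\mathrm{span}(\phi_1,\dots,\phi_k)$, of dimension $L-1=k-2$, that is orthogonal to $\mu$ and $s$. The orthogonal projection $G$ onto it satisfies $G\preceq K/\lambda$. In this subspace take the vertices $v_1,\dots,v_L$ of a centred regular simplex, scaled so that

$$\langle v_i,v_j\rangle=\|s\|^2\{L\,I(i=j)-1\}.$$

The vectors $s_j=s+v_j$ are orthogonal to one another and to $\mu$. Put $a_j=\frac12\mu+s_j$. By the Cauchy–Schwarz inequality and (A.5),

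$$\Sigma\equiv\frac1L\sum_{j=1}^La_j\otimes a_j=a\otimes a+\|s\|^2G\preceq S(\lambda)\,K.$$

Let $p=\min\{\frac12,L/(4n)\}$. By (A.4), $p\Sigma\preceq K$.

*Step 2: populations.* For $0<\delta<\frac12$, generate $\varepsilon$ as follows.

- For each $j$, take $a_j$ with probability $p/(2L)$, and $-a_j$ with the same probability. Call these draws of type $j$.
- With probability $\delta$, take a centred Gaussian curve with covariance $(K-p\Sigma)/\delta$.
- Otherwise take zero.

Then $\varepsilon$ has mean zero and covariance exactly $K$.

For $\sigma\in\{-1,1\}^L$, let $U_\sigma$ map each $s_j$ to $\sigma_js_j$ and fix the orthogonal complement of their span. It is orthogonal and fixes $\mu$. The laws of $U_\sigma\varepsilon$ and $\mu+U_\sigma\varepsilon$ therefore form a pair in $\mathcal P(\mu,K)$.

*Step 3: error.* Draw $\sigma$ uniformly, independently of the $2n$ copies of $\varepsilon$ that generate the training data. Let $\mathcal E_j$ be the event that none of these copies is of type $j$ or of Gaussian type. Then

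$$P(\mathcal E_j)\ge1-2np/L-2n\delta\ge\tfrac12-2n\delta.$$

On $\mathcal E_j$, the training data are unchanged when $\sigma_j$ is reversed.

A new curve from $\Pi_0$ with draw $a_j$ equals $\frac12\mu+\sigma_js_j$. A new curve from $\Pi_1$ with draw $-a_j$ equals $\frac12\mu-\sigma_js_j$. These two cases contribute

$$\frac p{4L}\Big[I\{\mathcal C(\tfrac12\mu+\sigma_js_j)=1\}+I\{\mathcal C(\tfrac12\mu-\sigma_js_j)=0\}\Big]$$

to the conditional error. Hold any randomisation of $\mathcal C$ fixed. On $\mathcal E_j$, the average of the bracket over the two values of $\sigma_j$ is exactly 1.

Summing over $j$, the error averaged over $\sigma$ is at least $\frac p4(\frac12-2n\delta)$. Let $\delta\to0$, and use $L=k_n-2\ge k_n/2$, to obtain

$$\sup_{\mathcal P(\mu,K)}\mathrm{err}(\mathcal C)\ge\frac p8\ge\frac1{64}\min\Big(1,\frac{k_n}n\Big).\qquad\square$$

**Proof of Theorem 3.1.** Take

$$\varepsilon=\sum_{j\ge1}(\theta_j/\delta_j)^{1/2}\,\xi_jZ_j\,\phi_j,$$

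where the $\xi_j$ are Bernoulli with means $\delta_j$, the $Z_j$ are standard normal, and all are independent. The series converges in mean square and has covariance $K$.

We choose the $\delta_j$ recursively, starting from $\delta_1=1$. Given $\delta_1,\dots,\delta_l$, put

$$q_l=\delta_1\cdots\delta_l\,\Big[1-\Phi\Big\{\tfrac12\Big(\sum_{j\le l}\theta_j^{-1}\mu_j^2\Big)^{1/2}\Big\}\Big]>0,$$

where $\Phi$ is the standard normal distribution function. Choose $n_l$, larger than its predecessors, so that $\gamma_{n_l}\le q_l/2$. Then put $\delta_{l+1}=2^{-l-3}/n_l$.

At sample size $n_l$, the probability that some training curve has $\xi_j=1$ for some $j>l$ is at most $2n_l\sum_{j>l}\delta_j\le\frac14$. Outside that event, all within-group residuals lie in $\mathrm{span}(\phi_1,\dots,\phi_l)$. The classifier then uses only the first $l$ coordinates of the new curve.

With probability $\delta_1\cdots\delta_l$, the new curve has $\xi_1=\dots=\xi_l=1$. Its first $l$ coordinates are then independent and Gaussian, with variances $\theta_j/\delta_j\ge\theta_j$. By the Neyman–Pearson lemma, any rule based on them has conditional error at least the bracketed factor in $q_l$. The overall error is thus at least $\frac34q_l\ge\gamma_{n_l}$. $\square$

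### A.3 Proof of the regression result

**Proof of Theorem 4.3.** Write $\|\cdot\|_N$ for the empirical $L_2$ norm on the fitting sample, and put $d=d_\Gamma(\lambda)$. Let $\tilde f(x)=\bar Y+\langle\tilde\beta_\lambda,x-\bar X\rangle$, and define

$$A=\|f-g\|_N^2+\lambda\|\beta\|^2,\qquad Q=\|\tilde f-g\|_N^2+\lambda\|\tilde\beta_\lambda\|^2.$$

*Step 1: ridge regression.* The ridge fit is linear in the responses. It is therefore the sum of the fit to the values $g(X_i)$ and the fit to the errors $\epsilon_i=Y_i-g(X_i)$.

For the first fit, the squared empirical distance from $g$ plus the penalty is at most $A$. For the second, the normal equations show that the squared empirical norm plus the penalty equals $\epsilon^{\sf T}H\epsilon/N$. Here $H$ is the ridge hat matrix, which is positive semidefinite with trace $1+d_T(\lambda)$.

Given the $X_i$, the errors are independent and centred, with variances at most $\frac14$. Since $ET\preceq\Gamma$, it follows that

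$$EQ\le2EA+(1+d)/(2N).$$

*Step 2: a good iterate.* Let $r^*$ be the index from Theorem 4.1, so that $Er^*\le2d$. By (4.1) and the triangle inequality,

$$\|\hat f_{r^*}-f\|_N^2+\lambda\|\hat\beta_{r^*}-\beta\|^2\le3(2Q+Q+A).$$

Also $|\hat g_r-g|\le\min(1,|\hat f_r-f|)+|f-g|$. Let $P$ be the law of $X$, and put $\ell_r=\int(\hat g_r-g)^2\,dP$. Applying Theorem 4.2 to $\hat f_{r^*}-f$ gives, for a universal constant $C_1$,

$$E\ell_{r^*}\le C_1\{EA+(1+d)/n\}. \tag{A.6}$$

*Step 3: selection.* Condition on the fitting sample. The variable

$$\omega=\{Y-\hat g_r(X)\}^2-\{Y-g(X)\}^2$$

satisfies $|\omega|\le1$, $E\omega=\ell_r$ and $E\omega^2\le4\ell_r$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $E\exp(-\omega/8)\le\exp(-\ell_r/16)$.

Let $\Omega_r$ be the sum of $\omega$ over the $N'=n-N$ held-out pairs, so that $\hat r$ minimises $\Omega_r+r$. Then

$$E\exp\{N'\ell_{\hat r}/16-(\Omega_{\hat r}+\hat r)/8\}\le\sum_{r\ge0}e^{-r/8}<9.$$

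Jensen's inequality gives

$$E\ell_{\hat r}\le2\ell_{r^*}+(2r^*+16\log9)/N'.$$

Removing the conditioning and using (A.6) completes the proof. $\square$
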